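# Down, Up, Gate: A Short Proof of the Sparsification Ordering in SwiGLU Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The channels of a SwiGLU expert can be pruned by the magnitude of the gate activation, the up activation, or their product. The main theorem of FloE (Zhou et al., 2025) ranks the resulting errors as $\mathcal L_{\rm down}\le\mathcal L_{\rm up}<\mathcal L_{\rm gate}$, for Gaussian up activations and shifted exponential gate activations. Its proof estimates the difference of two transcendental expressions. We give a short proof that needs neither expression for the comparison. Memorylessness of the exponential law settles one sparsity level, and convexity carries the inequality to every lower level. We recover the whole theorem, including its explicit formulas, on a larger range. At the parameters fitted in FloE, the ordering holds at every positive sparsity up to about 99.8%, compared with the original range of 50% to about 98.2%.

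## 1 Introduction

Mixture-of-Experts (MoE) models that exceed GPU memory must fetch expert weights during decoding. Contextual sparsity reduces this traffic by skipping channels with small activations, and a SwiGLU expert offers three activations on which to base the decision. FloE (Zhou et al., 2025) selects the up activation. It supports this choice with a theorem: in a probabilistic model of the expert, pruning by the up activation loses strictly less than pruning by the gate.

However, the proof is much more involved than the statement. It expresses the two errors through $\Phi^{-1}$ and $\sinh^{-1}$, bounds the resulting terms separately, differentiates several auxiliary functions, and ends with numerical evaluations. This suggests a question:

*Can the ordering be read from the shapes of the two distributions, without comparing formulas for their errors?*

In this paper, we show that it can. The magnitude of the up activation has a decreasing density. The magnitude of the gate activation has an increasing density until its negative values run out. At that point only an exponential tail survives pruning, and the two errors are easy to compare. The opposite monotonicity of the densities then handles all lower sparsities at once (Section 3).

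Section 4 compares the two proofs. Appendix A contains the formal statement and the complete proof, which has one lemma and uses no result from FloE.

## 2 Related Work

**Sparsity in LLMs.** CATS (Lee et al., 2024) thresholds the gate activation, and TEAL (Liu et al., 2024) thresholds the inputs of the projections. Yin & Li (2026) confirm experimentally that the up signal beats the gate signal in frozen models, and find that training can reverse this. The model and theorem studied here are due to Zhou et al. (2025), whose argument is the only earlier one we know.

**Error of Magnitude Pruning.** Gribonval et al. (2012) measure the compressibility of a distribution by normalized truncated moments. TEAL computes the pruning error for Gaussian inputs, and Prox (Liu et al., 2026) contrasts Gaussian and Laplacian inputs. Our reduction to one coordinate is the same as FloE's. For $\mathcal L_{\rm down}\le\mathcal L_{\rm up}$ we use the standard argument behind the bathtub principle (Lieb & Loss, 2001).

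**Lorenz Curves.** The share of second moment lost by pruning a variable is the Lorenz curve of its square. Comparing Lorenz curves through the convexity of quantile transforms is classical (van Zwet, 1964; Marshall et al., 1967; Shaked & Shanthikumar, 2007, Section 4.B; see also Lando et al., 2021). That theory does not apply directly here, because our two curves cross (Remark A.4). Our scaling step is the classical idea applied to truncated distributions. What we add is a truncation point at which both the convexity and the remaining endpoint comparison are elementary.

## 3 Ordering the Three Sparsification Errors

### 3.1 Contextual Sparsification in an Expert

An expert outputs $\mathbf a_{\rm down}\mathbf W^{\rm down}$, where $\mathbf a_{\rm down}=\mathbf a_{\rm gate}\odot\mathbf a_{\rm up}$ is the entrywise product of its gate and up activations. Let $\mathtt S_t$ set to zero the entries of magnitude less than $t$. The three pruning errors are

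$$
\begin{aligned}
\mathcal L_{\rm down}&=\mathbb E\,\big\|(\mathbf a_{\rm down}-\mathtt S_{t_{\rm down}}(\mathbf a_{\rm down}))\,\mathbf W^{\rm down}\big\|_2^2,\\
\mathcal L_{\rm up}&=\mathbb E\,\big\|(\mathbf a_{\rm down}-\mathbf a_{\rm gate}\odot\mathtt S_{t_{\rm up}}(\mathbf a_{\rm up}))\,\mathbf W^{\rm down}\big\|_2^2,\\
\mathcal L_{\rm gate}&=\mathbb E\,\big\|(\mathbf a_{\rm down}-\mathtt S_{t_{\rm gate}}(\mathbf a_{\rm gate})\odot\mathbf a_{\rm up})\,\mathbf W^{\rm down}\big\|_2^2.
\end{aligned}\tag{1}
$$

Each threshold is fixed so that an entry is pruned with probability $s=1-\eta$. We call $s$ the sparsity.

**Theorem 3.1 (informal).** *For Gaussian up activations and sufficiently shifted exponential gate activations, $\mathcal L_{\rm down}\le\mathcal L_{\rm up}<\mathcal L_{\rm gate}$ at every positive sparsity up to the level at which all negative gate values are pruned.*

### 3.2 From One Sparsity Level to the Rest

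The substance of the theorem is the strict inequality. After rescaling, an up activation is a standard Gaussian $Z$, and a gate activation is $X-p$, with $X$ a standard exponential and $p\ge2$. Let $F(s)$ and $G(s)$ be the shares of their respective second moments lost at sparsity $s$. We need $F(s)<G(s)$.

**Question 1.** *At which sparsity is the comparison easiest?*

**Observation 1.** *At $s_0=1-e^{-2p}$, a surviving gate value is distributed as $X+p$.*

The mean square of the survivors is therefore at most five times the overall mean square. At the same sparsity, every surviving Gaussian value has square greater than five. The Gaussian thus keeps the larger share, and $F(s_0)<G(s_0)$.

**Question 2.** *Why does the advantage persist below $s_0$?*

**Observation 2.** *On $[0,s_0]$, the up threshold is a convex function of the sparsity, and the gate threshold is a concave function of it.*

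Each lost share is proportional to the integral of the squared threshold, so a linear threshold would give a cubic loss. Convexity and concavity give inequalities in opposite directions:

$$
F(\theta s_0)\le\theta^3F(s_0)<\theta^3G(s_0)\le G(\theta s_0),\qquad 0<\theta\le1.
$$

Lemma A.3 proves both observations and this chain.

## 4 Evaluation

**Baseline.** We compare our proof with Appendix A of Zhou et al. (2025). Both assume $\lambda c\ge2$, where $\lambda$ is the rate of the exponential and $c$ is its shift.

| | FloE | This paper |
|---|---|---|
| Lemmas for the scalar comparison | five | one |
| Closed forms needed for the ordering | both | neither |
| Numerical input | four evaluations, two involving $\Phi^{-1}$ | $\mathbb P(Z^2>5)>e^{-4}$, proved by hand |
| Range of $\eta$ | $[e^{-4},1/2]$ | $[e^{-2\lambda c},1)$ |

**Analysis.** The shorter route also avoids two steps of the original that need repair.

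First, the original proves $\mathcal L_{\rm down}\le\mathcal L_{\rm up}$ separately for each realization. This requires the two masks to have equally many zeros, which fixed thresholds guarantee only in expectation. Inequality (7) below needs only equality in expectation.

Second, the original's key lemma bounds a term $G_2(\eta,p)$ by $5e^{-4}(1-\eta)$. At $p=2$ and $\eta=1/2$, the term is about $0.114$, while the bound is about $0.046$. The conclusion of that lemma is nevertheless true, by Lemma A.3.

## 5 Conclusion

The advantage of up pruning over gate pruning in the FloE model follows from one tail comparison and the opposite monotonicity of two densities. This gives a short proof of the full theorem and removes its restriction to sparsities of at least 50%.

## A Theoretical Analysis

### A.1 Preliminary

The standard normal density and distribution function are $\phi$ and $\Phi$. The exponential law of rate $\lambda$ is $\mathrm{Exp}(\lambda)$.

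Let $Z\sim\mathcal N(0,1)$, $X\sim\mathrm{Exp}(1)$ and $p>0$. Let $u$ and $v$ be the inverse distribution functions of $|Z|$ and $|X-p|$. Thus $u(s)$ and $v(s)$ are the thresholds at sparsity $s$, and $u(0)=v(0)=0$. For $R$ uniform on $(0,1)$, the variables $u(R)$ and $v(R)$ have the laws of $|Z|$ and $|X-p|$. Since $\mathbb EZ^2=1$ and $\mathbb E(X-p)^2=(p-1)^2+1$, the shares of second moment lost at sparsity $s$ are

$$
F(s)=\int_0^s u(r)^2\,dr,\qquad G(s)=\frac{1}{(p-1)^2+1}\int_0^s v(r)^2\,dr.\tag{2}
$$

### A.2 Main Theorem

**Theorem A.1** (Zhou et al., 2025, with an enlarged range of $\eta$). *Let $\mathbf a_{\rm up},\mathbf a_{\rm gate}\in\mathbb R^m$ and $\mathbf W^{\rm down}\in\mathbb R^{m\times n}$ be independent, each with i.i.d. entries, where*

$$
a_{{\rm up},i}\sim\mathcal N(0,\sigma_{\rm up}^2),\qquad a_{{\rm gate},i}+c\sim\mathrm{Exp}(\lambda),\qquad W_{ij}\sim\mathcal N(0,\sigma_W^2),
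$$

*and $\sigma_{\rm up},\sigma_W,\lambda,c>0$. Let $e^{-2\lambda c}\le\eta<1$, and let each threshold in (1) prune an entry with probability $1-\eta$. Then*

$$
\mathcal L_{\rm up}=nm\sigma_W^2\sigma_{\rm up}^2\Big(\frac2{\lambda^2}-\frac{2c}\lambda+c^2\Big)\big(1-\eta-2z\phi(z)\big),\tag{3}
$$

$$
\mathcal L_{\rm gate}=nm\sigma_W^2\sigma_{\rm up}^2\Big[e^{\lambda(t-c)}\Big(\frac2{\lambda^2}-\frac{2t}\lambda+t^2\Big)-e^{-\lambda(t+c)}\Big(\frac2{\lambda^2}+\frac{2t}\lambda+t^2\Big)\Big],\tag{4}
$$

*where $z=\Phi^{-1}(1-\eta/2)$ and $t=\lambda^{-1}\sinh^{-1}\!\big(\tfrac{1-\eta}2e^{\lambda c}\big)$. If $\lambda c\ge2$, then*

$$
\mathcal L_{\rm down}\le\mathcal L_{\rm up}<\mathcal L_{\rm gate}.\tag{5}
$$

*In particular, (3)–(5) hold whenever $\lambda c\ge2$ and $\eta\in[e^{-4},1/2]$.*

**Remark A.2.** We have corrected three misprints in the original statement, following its own lemmas and discussion. The Gaussian law belongs to the up activation. The second formula is for $\mathcal L_{\rm gate}$. That formula takes the threshold $t=cq_\eta$ where the normalized threshold $q_\eta$ is printed. We have also made explicit two conditions from those lemmas: the weights are independent of the activations, and (4) requires $t\le c$, that is, $\eta\ge e^{-2\lambda c}$.

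*Proof of Theorem A.1.* Let $A$ and $U$ be the gate and up activations of one channel. Let $B_{\rm down}$, $B_{\rm up}$ and $B_{\rm gate}$ be the events that the three rules prune this channel. Each has probability $s=1-\eta$. The residual in the channel is $AU$ if it is pruned and $0$ otherwise. The weights are independent of the residuals and satisfy $\mathbb E[\mathbf W^{\rm down}(\mathbf W^{\rm down})^\top]=n\sigma_W^2I$, so

$$
\mathcal L_*=nm\sigma_W^2\,\mathbb E\big[A^2U^2\mathbf 1_{B_*}\big],\qquad *\in\{{\rm down},{\rm up},{\rm gate}\}.\tag{6}
$$

**Down versus up.** Since $B_{\rm down}=\{A^2U^2<t_{\rm down}^2\}$, we have pointwise

$$
(A^2U^2-t_{\rm down}^2)(\mathbf 1_{B_{\rm down}}-\mathbf 1_{B_{\rm up}})\le0.\tag{7}
$$

Take expectations. The $t_{\rm down}^2$ terms cancel because the two events have equal probability, and (6) gives $\mathcal L_{\rm down}\le\mathcal L_{\rm up}$.

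**Up versus gate.** Put $p=\lambda c$. Then $U/\sigma_{\rm up}$ and $\lambda A$ are independent and have the laws of $Z$ and $X-p$. The event $B_{\rm up}$ depends only on $U$, and $B_{\rm gate}$ only on $A$. Hence (6) factors as

$$
\mathcal L_{\rm up}=K\,F(s),\qquad\mathcal L_{\rm gate}=K\,G(s),\qquad K=nm\sigma_W^2\,\mathbb EA^2\,\mathbb EU^2>0.
$$

Lemma A.3 below now gives (5).

**Explicit formulas.** The function $x^2\phi(x)$ has antiderivative $\Phi(x)-x\phi(x)$. Integrating over $[-z,z]$ gives $F(s)=1-\eta-2z\phi(z)$. Together with $\mathbb EA^2=2/\lambda^2-2c/\lambda+c^2$, this is (3).

For $0\le y\le c$ we have $\mathbb P(|A|<y)=2e^{-\lambda c}\sinh(\lambda y)$. At $y=c$ this equals $1-e^{-2\lambda c}\ge s$, so $t_{\rm gate}=t\le c$. Therefore

$$
\mathbb E[A^2\mathbf 1_{B_{\rm gate}}]=\int_{-t}^{t}a^2\lambda e^{-\lambda(a+c)}\,da=\Big[-e^{-\lambda(a+c)}\Big(a^2+\frac{2a}\lambda+\frac2{\lambda^2}\Big)\Big]_{-t}^{t},
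$$

and (6) gives (4). ∎

### A.3 Technical Proof

**Lemma A.3.** *If $p\ge2$ and $0<s\le s_0:=1-e^{-2p}$, then $F(s)<G(s)$.*

*Proof.* **At $s_0$.** The event $\{|X-p|>p\}=\{X>2p\}$ has probability $e^{-2p}$, so $v(s_0)=p$. By memorylessness, $X-p$ conditioned on this event has the law of $X+p$. Thus

$$
1-G(s_0)=e^{-2p}\,\frac{(p+1)^2+1}{(p-1)^2+1}\le5e^{-2p},\tag{8}
$$

where the inequality rearranges to $(p-1)(p-2)\ge0$.

For the Gaussian, $\phi$ is convex on $[\sqrt5,\sqrt5+1]$, so its integral there is at least its midpoint value. Using $\sqrt5<9/4$ and $\pi^2<10<4e$, we get

$$
\mathbb P(Z^2>5)\ge2\phi\big(\sqrt5+\tfrac12\big)>\sqrt{2/\pi}\;e^{-15/4}>e^{-4}\ge e^{-2p}.
$$

Hence $u(s_0)^2>5$, and $1-F(s_0)=\int_{s_0}^1u(r)^2\,dr>5e^{-2p}$. Comparing with (8) gives $F(s_0)<G(s_0)$.

**Below $s_0$.** The density $2\phi(y)$ of $|Z|$ is decreasing. On $[0,p]$, the density of $|X-p|$ is $2e^{-p}\cosh y$, which is increasing. So $u$ is convex and $v$ is concave on $[0,s_0]$. Both vanish at $0$. For $\theta=s/s_0\in(0,1]$ and $0\le r\le s_0$, it follows that

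$$
u(\theta r)\le\theta u(r),\qquad v(\theta r)\ge\theta v(r).
$$

Squaring these inequalities and substituting $r\mapsto\theta r$ in (2) yields

$$
F(s)\le\theta^3F(s_0)<\theta^3G(s_0)\le G(s).\qquad∎
$$

**Remark A.4.** Some lower bound on each of $p$ and $\eta$ is necessary. These two facts are not used in the proof.

For $p=1$ and $\eta=e^{-2}$, the equality in (8) gives $1-G(1-\eta)=5e^{-2}>0.67$. On the other hand, $1-F(1-\eta)=\eta+2z\phi(z)\le e^{-2}+2\phi(1)<0.62$. So $\mathcal L_{\rm gate}<\mathcal L_{\rm up}$ there.

For any fixed $p$ and $\eta<e^{-2p}$, we have $v(1-\eta)=\ln(1/\eta)-p$. The bound $\mathbb P(|Z|>y)\le2e^{-y^2/2}$ gives $u(1-r)^2\le2\ln(2/r)$. Hence

$$
1-G(1-\eta)\ge\frac{\eta\,(\ln(1/\eta)-p)^2}{(p-1)^2+1},\qquad1-F(1-\eta)\le2\eta\big(\ln(2/\eta)+1\big),
$$

and again $\mathcal L_{\rm gate}<\mathcal L_{\rm up}$ for all sufficiently small $\eta$.
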